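# Event ticket pricing beyond uniform and multinomial logit demand: hardness and a tight asymptotic guarantee

Claude

*Autonomous unpublished manuscript*

A box office that prices several ticket categories must keep each demand within capacity and the average price under a limit. Li, Geng and Natarajan analyze this *Event Ticket Pricing* (ETP) problem by convex optimization, for vertical demand with uniform quality sensitivity and for multinomial logit demand. We study how far this tractability extends. For vertically-differentiated categories, we construct a fixed distribution, with density arbitrarily close to uniform and revenue concave in prices, for which the problem is weakly NP-hard even with equal capacities. For horizontally-differentiated categories, we consider cross-nested logit demand with nonnegative prices, a common price sensitivity, and dissimilarity parameters of at least a fixed rational $\gamma\in(0,1)$. Unless P = NP, no polynomial-time algorithm guarantees a fraction of the optimal revenue larger than $\gamma(2-\gamma)$, even if it is allowed a constant additive loss. This bound is asymptotically tight. For every $\eta\in(0,1)$, the exact solutions of three convex programs yield a fraction $(1-\eta)\gamma(2-\gamma)$, less an additive $\log(9/\eta)$ in units of the logit scale. The asymptotic fraction returns to one if the capacities, the price restrictions, or the overlap between nests is removed.

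*Key words:* event ticket pricing; average price restriction; cross-nested logit; hardness of approximation

## 1. Introduction

Ticket prices are pushed in two directions. They must be high enough that no seating category is oversubscribed, and low enough on average that the event is seen as affordable. Li, Geng and Natarajan (hereafter LGN) capture this tension in the ETP problem. They add the constraints one class at a time and describe the optimal prices by convex optimization.

Their analysis rests on two specific demand models. In the vertical model, they give a mild condition under which revenue is concave. They then assume uniform quality sensitivity, because the capacity constraints need not be convex otherwise. In the horizontal model, they use multinomial logit (MNL) demand and leave more general logit models for future research. A loss of convexity does not by itself make a problem hard, since another formulation might restore it. We show that in both models the obstacle is real, and that it comes from the interaction of the capacities with the average price restriction.

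First, we consider vertically-differentiated categories. Under LGN's concavity condition, either of these two constraint classes alone is easy to handle. We construct a distribution that satisfies the condition, has density as close to uniform as desired, and makes the two together weakly NP-hard (Proposition 1). Unless P = NP, uniformity therefore cannot be relaxed to concavity in an efficient exact method.

Next, we consider horizontally-differentiated categories, for which we obtain our main result. A seat resembles others on the same tier and others on the same side of the stage, so the groups of close substitutes overlap. The cross-nested logit model describes such demand. Let $\gamma$ be a lower bound on its dissimilarity parameters, so that $\gamma=1$ gives MNL. For nonnegative prices, a common price sensitivity and every fixed rational $\gamma<1$, we prove that guaranteeing more than the fraction

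$$\rho(\gamma)=\gamma(2-\gamma)=1-(1-\gamma)^2$$

of the optimal revenue is NP-hard (Proposition 2). We also give a convex programming method whose guarantee approaches this fraction as the optimal revenue grows relative to the scale of the taste shocks (Proposition 3). At $\gamma=1/2$, for example, the limit is three quarters.

Finally, we examine two variations. Without any additive loss, convex programming guarantees the fraction $\gamma/7$. With disjoint nests, the asymptotic fraction is one.

Section 2 discusses related work and Section 3 states the problem. Sections 4 and 5 treat vertical and horizontal demand, Section 6 covers the two variations, and Section 7 concludes. Appendix A contains the proofs.

## 2. Literature Review

Pricing of vertically-differentiated products with limited supply has been studied by Akçay et al. (2010) and Banciu et al. (2010), and LGN add price restrictions. Chawla et al. (2021) prove hardness of pricing ordered items when customer types are multidimensional. Our customers have a single parameter, drawn from a distribution that is not part of the input. We write revenue as a sum over quality upgrades, as in Johnson and Myatt (2003). Using curvature to force the binary choices of a subset sum problem is an idea that goes back to Sahni (1974).

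For logit demand, Li and Huh (2011) establish concavity of revenue in sales under the MNL and nested logit models. Keller et al. (2014), Shao and Kleywegt (2020) and Pham and Mai (2026b) give convex formulations that accommodate price constraints under MNL. For disjoint nests, Rayfield et al. (2015) handle price bounds by a grid and a knapsack problem, an idea we borrow in Section 6.2. Pham and Mai (2026c) develop a global method for nested logit pricing with constraints on prices and purchase probabilities. Exponential changes of variables like ours appear in the papers of Pham and Mai.

Besides LGN, two papers are closest to our main result. Zhang et al. (2018) show that, with a common price sensitivity, revenue is concave in sales under every generalized extreme value model. Thus capacities alone remain tractable under cross-nested logit. Pham and Mai (2026a) allow overlapping nests and linear price constraints. They reach arbitrary precision by mixed-integer programming, without a polynomial time bound. Related hardness results concern discrete decisions, such as assortments (Le and Mai 2023) or finite price ladders under logit mixtures (Zhu et al. 2026).

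We know of no earlier approximation threshold for continuous pricing under capacities and an average price restriction. Our lower bound starts from the hypergraph vertex cover theorem of Dinur et al. (2005). Our algorithm starts from the lowest market-clearing prices for substitutes, a notion from Gul and Stacchetti (1999), computed with a potential function as in Ausubel (2006).

## 3. Problem Formulation

There are $N$ categories with qualities $q_1>\dots>q_N>0$ and scaled capacities $0<\beta_1\le\dots\le\beta_N$. Given demands $\alpha_j(\mathbf p)$, the problem is

$$
\begin{aligned}
\textbf{[ETP]}\quad \max_{\mathbf p\ge 0}\quad & R(\mathbf p)=\sum_j p_j\alpha_j(\mathbf p)\\
\text{s.t.}\quad & \alpha_j(\mathbf p)\le\beta_j\ \text{ for all } j, &&\textbf{(Cap)}\\
& \textstyle\sum_j p_j\le N\bar P, &&\textbf{(AveP)}\\
& p_N\le U_N. &&\textbf{(CeilN)}
\end{aligned}
$$

We consider feasible instances and write $R^*$ for the optimal revenue. LGN do not state the requirement $\mathbf p\ge0$. Under MNL it is linear in sales and preserves convexity. Our horizontal results, including the lower bound, use it.

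**Vertically-Differentiated Demand.** A customer obtains utility $\theta q_j-p_j$, where $\theta$ has a twice differentiable, strictly increasing distribution function $F$ on $[0,1]$. Put $p_{N+1}=q_{N+1}=0$, $Q_j=q_j-q_{j+1}$ and $z_j=(p_j-p_{j+1})/Q_j$. Prices range over the vectors whose cutoffs satisfy $1=z_0\ge z_1\ge\dots\ge z_N\ge0$. With $r(z)=z(1-F(z))$, summation by parts gives

$$
\alpha_j=F(z_{j-1})-F(z_j),\qquad R=\sum_jQ_jr(z_j),\qquad \sum_jp_j=\sum_j jQ_jz_j. \tag{1}
$$

The concavity condition in LGN's Lemma 1 is

$$
zF''(z)+2F'(z)\ge0\quad\text{on }[0,1], \tag{2}
$$

which says that $r$ is concave.

**Horizontally-Differentiated Demand.** We use the cross-nested logit model (Vovsha 1997, Wen and Koppelman 2001). There are $M$ nonempty nests, with dissimilarity parameters $\gamma_\ell\in[\gamma,1]$. Category $j$ has weight $v_{j\ell}\ge0$ in nest $\ell$, where $\sum_\ell v_{j\ell}=e^{\theta q_j}$ for a constant $\theta>0$. Define

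$$
G_\ell(\mathbf p)=\Big(\sum_j(v_{j\ell}e^{-p_j})^{1/\gamma_\ell}\Big)^{\gamma_\ell},\qquad Z(\mathbf p)=1+\sum_\ell G_\ell(\mathbf p).
$$

Then

$$
\alpha_j(\mathbf p)=\frac{D_j(\mathbf p)}{Z(\mathbf p)},\qquad D_j(\mathbf p)=\sum_\ell (v_{j\ell}e^{-p_j})^{1/\gamma_\ell}\,G_\ell(\mathbf p)^{1-1/\gamma_\ell}. \tag{3}
$$

If every $\gamma_\ell=1$, this is LGN's MNL model. As in that model, money is measured in units of the scale of the taste shocks, and revenue is per potential customer.

Numerical inputs are rationals written in binary. In the horizontal model, the qualities are specified through the weights $v_{j\ell}$. In our positive results, we regard a convex program of polynomial size as efficiently solvable and work with its exact solution. We do not track rounding errors.

## 4. Pricing under Vertically-Differentiated Demand

### 4.1. Optimization with One Constraint Class

Assume (2). Without (Cap), the representation (1) gives a concave objective with linear constraints.

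With (Cap) alone, let $z^*$ maximize $r$ and choose the cutoffs so that

$$1-F(z_j)=\min\{1-F(z^*),\ \beta_1+\dots+\beta_j\}.$$

These cutoffs are feasible. They are also optimal, because each maximizes $r(z_j)$ under the implied constraint $1-F(z_j)\le\beta_1+\dots+\beta_j$.

### 4.2. Optimization with Capacity Constraints and Average Price Restriction

For uniform $F$, the combined problem is a convex quadratic program. An arbitrarily small change in the density can make it hard.

**PROPOSITION 1.** *For every $\epsilon>0$, there is a twice differentiable distribution function $F$ that satisfies (2) and $|F'-1|\le\epsilon$ on $[0,1]$, with the following property. For this fixed $F$, it is NP-hard to decide whether $R^*$ reaches a given rational number, even when all capacities are equal and (CeilN) is absent.*

The construction makes $r$ almost linear on a sequence of short intervals. Two adjacent cutoffs are drawn toward opposite ends of each interval, but a capacity constraint prevents both from arriving. The box office must choose which one does, and the choice uses a prescribed part of the average price allowance. These choices encode a subset sum problem.

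The proof gives a revenue gap. Unless P = NP, it therefore also excludes algorithms whose running time is polynomial in the input size and the number of digits of accuracy. The hardness is weak, and we do not claim that it excludes approximation schemes.

## 5. Pricing under Horizontally-Differentiated Demand

Throughout this section, demand is given by (3) and $\rho=\gamma(2-\gamma)$. We write $\mathbf 1$ for the all-ones vector and $\wedge$ for the componentwise minimum.

### 5.1. Optimization with One Constraint Class

We first give two lemmas that hold for the full problem. Let $\mathbf p^0$ solve the convex program

$$
\min_{\mathbf p\ge0}\ \log Z(\mathbf p)+\boldsymbol\beta\cdot\mathbf p. \tag{4}
$$

Let $\boldsymbol\alpha^0$, $Z^0$ and $R^0$ be the values of $\boldsymbol\alpha$, $Z$ and $R$ at $\mathbf p^0$. We call a price increase $\mathbf d\ge0$ *feasible* if $\mathbf p^0+\mathbf d$ is feasible for [ETP]. The increase reduces consumer surplus by

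$$\Delta(\mathbf d)=\log Z^0-\log Z(\mathbf p^0+\mathbf d),$$

which is concave in $\mathbf d$. Let $\Delta^*$ be the maximum of $\Delta$ over feasible increases.

**LEMMA 1.** *The vector $\mathbf p^0$ is the componentwise smallest nonnegative price vector that satisfies (Cap). Moreover, $R^*\le R^0+\Delta^*$.*

Conversely, the box office can collect almost all of a large reduction in surplus.

**LEMMA 2.** *Let $\mathbf d$ be feasible and $0<\eta<1$. Let $\mathbf d'$ solve the convex program*

$$
\max_{0\le\mathbf x\le\mathbf d}\ \Psi(\mathbf x):=\Delta(\mathbf x)-(1-\eta)\,\boldsymbol\alpha^0\cdot\mathbf x. \tag{5}
$$

*Then $\mathbf d'$ is feasible, and*

$$
R(\mathbf p^0+\mathbf d')\ \ge\ (1-\eta)\Big(R^0+\frac{\Psi(\mathbf d')}{\eta}\Big)\ \ge\ (1-\eta)\Big(R^0+\Delta(\mathbf d)-\log\frac e\eta\Big).
$$

If (Cap) is absent, that is, if every $\beta_j=1$, then computing $\Delta^*$ is a convex program. The two lemmas give revenue at least $(1-\eta)R^*-\log(e/\eta)$.

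If the price restrictions are absent instead, the convex program of Zhang et al. (2018) solves the problem exactly. Its optimal prices are positive, since they equal the capacity multipliers plus a common positive markup. Thus neither class alone forces the loss of a fixed fraction of a large revenue.

### 5.2. Optimization with Capacity Constraints and Average Price Restriction

Together, the two classes do force such a loss.

**PROPOSITION 2.** *Fix a rational $\gamma\in(0,1)$, and constants $\epsilon>0$ and $C\ge0$. Unless P = NP, no polynomial-time algorithm finds, for every feasible instance, feasible prices with*

$$R(\mathbf p)\ge(\rho+\epsilon)R^*-C.$$

*This holds even if all dissimilarity parameters equal $\gamma$ and (CeilN) is absent. It also holds if the algorithm, while keeping prices nonnegative, may exceed every capacity and the average price limit by a factor of two.*

The hard instances respect LGN's assumption that higher quality never comes with larger capacity. They have large sections and many small boxes, and each box shares a nest with $k$ sections. The average price restriction keeps most boxes cheap. A cheap box overflows when all the sections in its nest are expensive.

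An informal calculation explains the constant. Suppose that a $1/k$ share of the sections meets every nest. Keep these sections cheap and raise the other section prices to about $\log k$. Then $Z$ falls by a factor of about $k$, while each shared nest's value falls by at most $k^\gamma$. By (3), box demand grows by at most about $k^{2-\gamma}$, and we set the capacities to allow this.

Such a set of sections is hard to find. Without it, the box office can do little better than raising all section prices by the same amount $t$, which multiplies box demand by about $e^{t/\gamma}$. It must then stop at $t\approx\gamma(2-\gamma)\log k$.

### 5.3. Optimization with All Three Constraint Classes

We now match the lower bound asymptotically. Let $\mathcal P$ be the polytope of increases $\mathbf d\ge0$ for which $\mathbf p^0+\mathbf d$ satisfies (AveP) and (CeilN). Define

$$\Lambda(\mathbf b)=-\log\Big(\frac1{Z^0}+\sum_j\alpha_j^0e^{-b_j/\gamma}\Big).$$

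Our relaxation uses two price increases. The larger one faces the price restrictions, and the smaller one faces the capacities:

$$
\begin{aligned}
\textbf{[REL]}\quad\max_{\mathbf d,\mathbf b,T}\quad &T\\
\text{s.t.}\quad&\mathbf d\in\mathcal P,\qquad 0\le\mathbf b\le\mathbf d,\\
&\Delta(\mathbf d)\ge T,\qquad\Lambda(\mathbf b)\ge T,\\
&D_j(\mathbf p^0+\mathbf b)\le\beta_jZ^0e^{-T}\ \text{ for all }j.
\end{aligned}
$$

**LEMMA 3.**

*(1) For all $\mathbf b\ge0$, we have $\gamma\Lambda(\mathbf b)\le\Delta(\mathbf b)\le\Lambda(\mathbf b)$.*

*(2) The value of [REL] is at least $\Delta^*$. With $y_j=e^{-b_j/\gamma}$ and $\omega=e^{-T/\gamma}$, it is a convex program in $(\mathbf d,\mathbf y,\omega)$.*

*(3) The feasible increases $\mathbf b$ of [ETP] form a convex set in the variables $\mathbf y$.*

By part (3), the feasible region still has a convex description, as it does in LGN's Lemma 5. Revenue, however, is concave in sales and need not be concave in $\mathbf y$. The algorithm is as follows.

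- *Step 1: Initialization.* Compute $\mathbf p^0$ from (4).
- *Step 2: Relaxation.* Find an optimal solution $(\mathbf d,\mathbf b,T)$ of [REL].
- *Step 3: Rounding.* Set $\hat d_j=\min\{d_j,\ b_j+\gamma(1-\gamma)T,\ \rho T\}$ for every $j$.
- *Step 4: Conclusion.* Solve (5) with $\hat{\mathbf d}$ in place of $\mathbf d$, and return $\mathbf p=\mathbf p^0+\mathbf d'$.

**PROPOSITION 3.** *Suppose that every $\gamma_\ell\in[\gamma,1]$, and let $0<\eta<1$. The algorithm solves three convex programs of polynomial size and returns feasible prices with*

$$R(\mathbf p)\ge(1-\eta)\,\rho\,R^*-\log(9/\eta).$$

The additive loss does not depend on the number of categories, the nests or the capacities. Propositions 2 and 3 thus identify $\gamma(2-\gamma)$ as the asymptotic approximation threshold.

## 6. Additional Considerations

We continue with the demand model (3).

### 6.1. Events with Low Revenue

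Proposition 3 says little when $R^*$ is small. The next guarantee has no additive loss.

**PROPOSITION 4.** *Suppose that every $\gamma_\ell\in[\gamma,1]$. Three convex programs of polynomial size yield feasible prices with $R(\mathbf p)\ge\gamma R^*/7$.*

Unless P = NP, the best purely multiplicative guarantee therefore lies between $\gamma/7$ and $\gamma(2-\gamma)$.

### 6.2. Disjoint Nests

The asymptotic loss in Proposition 2 requires overlapping nests.

**PROPOSITION 5.** *Suppose that each category has positive weight in exactly one nest, and let $0<\eta<1$. Polynomially many convex programs and dynamic programs, each of polynomial size, yield feasible prices with $R(\mathbf p)\ge(1-\eta)R^*-\log(30/\eta)$.*

## 7. Concluding Remarks

Capacities and an average price restriction combine well in the two models of LGN, but they can combine badly in models very close to these. Under vertical demand, concave revenue and a nearly uniform density do not suffice for efficient exact optimization, unless P = NP. Under cross-nested logit demand with nonnegative prices, the asymptotic approximation threshold is $\gamma(2-\gamma)$.

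These are worst-case statements, and the hard instances have many categories. Two questions remain. First, we have not determined the best multiplicative guarantee when no additive loss is allowed. Second, the nests of a real venue follow its geometry, and that structure may permit better guarantees.

## References

Akçay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Science* **56**(8) 1345–1361.

Ausubel, L. M. 2006. An efficient dynamic auction for heterogeneous commodities. *American Economic Review* **96**(3) 602–629.

Banciu, M., E. Gal-Or, P. Mirchandani. 2010. Bundling strategies when products are vertically differentiated and capacities are limited. *Management Science* **56**(12) 2207–2223.

Chawla, S., R. Rezvan, Y. Teng, C. Tzamos. 2021. Pricing ordered items. arXiv:2106.04704.

Dinur, I., V. Guruswami, S. Khot, O. Regev. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* **34**(5) 1129–1146. arXiv:cs/0304026.

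Gul, F., E. Stacchetti. 1999. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* **87**(1) 95–124.

Johnson, J. P., D. P. Myatt. 2003. Multiproduct quality competition: Fighting brands and product line pruning. *American Economic Review* **93**(3) 748–774.

Keller, P. W., R. Levi, G. Perakis. 2014. Efficient formulations for pricing under attraction demand models. *Mathematical Programming* **145** 223–261.

Le, C., T. Mai. 2023. Constrained assortment optimization under the cross-nested logit model. arXiv:2304.08790.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4) 549–563.

Li, Y., X. Geng, H. Natarajan. Event ticket pricing with capacity constraints and price restrictions. Manuscript, University of Miami.

Pham, H. G., T. Mai. 2026a. Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.

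Pham, H. G., T. Mai. 2026b. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Pham, H. G., T. Mai. 2026c. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Rayfield, W. Z., P. Rusmevichientong, H. Topaloglu. 2015. Approximation methods for pricing problems under the nested logit model with price bounds. *INFORMS Journal on Computing* **27**(2) 335–357.

Sahni, S. 1974. Computationally related problems. *SIAM Journal on Computing* **3**(4) 262–279.

Shao, H., A. J. Kleywegt. 2020. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193.

Vovsha, P. 1997. Application of cross-nested logit model to mode choice in Tel Aviv, Israel, metropolitan area. *Transportation Research Record* **1607** 6–15.

Wen, C.-H., F. S. Koppelman. 2001. The generalized nested logit model. *Transportation Research Part B* **35**(7) 627–641.

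Zhang, H., P. Rusmevichientong, H. Topaloglu. 2018. Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* **66**(6) 1559–1570.

Zhu, H., T. He, M. Tawarmalani. 2026. Optimal pricing under logit-based choice model. arXiv:2611.37009.

## Appendix A: Proofs of Statements

**Proof of Proposition 1.** We define the distribution and then reduce from Subset Sum.

*Step 1: The distribution.* Choose $n_0\ge16$ with $6/n_0^2\le\epsilon$. For each power of two $n\ge n_0$, put $h=n^{-3}$ and $\delta=4^{-n}$. For $i=1,\dots,n$, put

$$a_i=n^3/2-2n^2+6i,\qquad l_i=\tfrac12-(a_i+3)h,\qquad u_i=l_i+5h.$$

The intervals $[l_i,u_i]$ are disjoint and lie in $(1/n,2/n)$. Hence intervals belonging to different $n$ are also disjoint.

Let $\psi_n$ be a convex, piecewise polynomial $C^2$ function that vanishes on $(-\infty,0]$ and has slope one on $[\delta,\infty)$. Then $s^+-\delta\le\psi_n(s)\le s^+$. Define

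$$F(z)=z+\frac{\psi_n\big((z-l_i)(u_i-z)\big)}{z}$$

on each of the intervals, and $F(z)=z$ elsewhere.

This function is $C^2$ on $(0,1]$. On an interval belonging to $n$,

$$|F'-1|\le5hn+\tfrac{25}4h^2n^2\le6n^{-2}\le6z^2.$$

Thus $F$ is a distribution function with $|F'-1|\le\min\{\epsilon,1/10\}$, and $F''(0)=0$ exists. On the intervals, $r''=-2+2\psi_n'-(l_i+u_i-2z)^2\psi_n''\le0$. Elsewhere $r''=-2$. So (2) holds.

*Step 2: The instance.* Take a Subset Sum instance with positive integers $w_1,\dots,w_n$ and target $B\le\sum_iw_i$. By adding items of size $B+1$, we may assume that $n$ is a sufficiently large power of two and that $\sum_iw_i\le2^n$.

For this $n$, let $\hat F$ and $\hat r$ be obtained by replacing $\psi_n(s)$ with $s^+$. Then

$$0\le\hat F-F\le n\delta,\qquad 0\le r-\hat r\le\delta,$$

and the slope of $\hat F$ also lies within $1/10$ of one.

Let $N=a_n+1$, and let every capacity be $4h+n\delta$. Item $i$ is represented by categories $a_i$ and $a_i+1$. Dropping the subscript $i$, define

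$$u'=\frac{lu}{l+h},\qquad l'=\frac{lu}{u-h},\qquad \nu=\frac w{2a+1},\qquad Q_a=\frac\nu{u-u'},\qquad Q_{a+1}=\frac\nu{l'-l}.$$

Here $h\le u-u'\le2h$ and $h/2\le l'-l\le h$. All remaining quality gaps equal $\delta$.

Write the contributions of the pair to the price sum and to revenue as

$$S_i=aQ_az_a+(a+1)Q_{a+1}z_{a+1},\qquad R_i=Q_a\hat r(z_a)+Q_{a+1}\hat r(z_{a+1}).$$

Let $S_i^0$ and $R_i^0$ be their values at $(z_a,z_{a+1})=(u',l)$. Set

$$N\bar P=\sum_iS_i^0+B+N^2\delta,\qquad R^\dagger=\sum_iR_i^0+2hB.$$

All data are rational and have polynomial length.

*Step 3: One pair.* Let $I=[l,u]$. Since $1-l-u=(2a+1)h$, we can write

$$\hat r(z)=lu+(2a+1)hz-H(z).$$

Here $H=0$ on $I$. Outside $I$, the bound $\hat r(z)\le z(1-z)$ gives $H(z)\ge(z-l)(z-u)\ge5h\operatorname{dist}(z,I)$.

Put $\xi=(z_a-u')/(u-u')$ and $\xi'=(z_{a+1}-l)/(l'-l)$. Substitution gives

$$S_i-S_i^0=\nu\big(a\xi+(a+1)\xi'\big),\qquad R_i-R_i^0=2h(S_i-S_i^0)-E_i, \tag{6}$$

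where $E_i=h\nu(\xi'-\xi)+Q_aH(z_a)+Q_{a+1}H(z_{a+1})$.

We claim that if $\hat F(z_a)-\hat F(z_{a+1})\le4h$, then some $x_i\in\{0,1\}$ satisfies

$$|S_i-S_i^0-w_ix_i|\le2h^{-4}E_i. \tag{7}$$

In particular, $E_i\ge0$.

To prove this, project both cutoffs onto $I$. This preserves the assumed inequality. Mark the projected values by bars, and let $g=|\xi-\bar\xi|+|\xi'-\bar\xi'|$. The bound on $H$ gives

$$E_i\ge h\nu(\bar\xi'-\bar\xi+4g).$$

We have $\bar\xi\le1$ and $\bar\xi'\ge0$. If $\bar\xi<0$, take $x_i=0$. Both $\bar\xi$ and $\bar\xi'$ are then within $\bar\xi'-\bar\xi$ of $x_i$.

Now suppose $0\le\bar\xi\le1$. On $I$ we have $\hat F(z)=l+u-lu/z$. The assumed inequality thus reads $\bar z_{a+1}\ge\phi(\bar z_a)$, where $\phi(z)=z/(1+\kappa z)$ and $\kappa=4h/(lu)$. Since $\phi(u')=l$ and $\phi(u)=l'$,

$$\bar\xi'\ge\bar\xi\,\frac{1+\kappa u}{1+\kappa\bar z_a}=\bar\xi+\bar\xi(1-\bar\xi)\frac{\kappa(u-u')}{1+\kappa\bar z_a}\ge\bar\xi+2h^2\bar\xi(1-\bar\xi).$$

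The last step uses $\kappa\ge4h$, $u-u'\ge h$ and $\kappa\bar z_a\le1$. Let $x_i$ be an integer nearest to $\bar\xi$. Then $|\bar\xi-x_i|\le h^{-2}(\bar\xi'-\bar\xi)$.

In both cases, $\xi$ and $\xi'$ are within $2h^{-2}(\bar\xi'-\bar\xi)+g\le2h^{-3}E_i/\nu$ of $x_i$. Since $2a+1\le1/h$, the first identity in (6) gives (7).

*Step 4: A subset with sum $B$ gives revenue at least $R^\dagger$.* Use the cutoffs $(u,l')$ for the selected items and $(u',l)$ for the others. In both cases $E_i=0$ and $\hat F(z_a)-\hat F(z_{a+1})=4h$, so category $a+1$ respects its capacity.

Choose the remaining cutoffs so that $F$ falls in equal steps between those already fixed. Up to the first pair there are $a_1\ge1/(4h)$ steps. Between consecutive pairs, five steps cover a distance of at most $11h$. Thus (Cap) holds.

The categories outside the pairs add at most $N^2\delta$ to the price sum, so (AveP) holds. By (6), and since $r\ge\hat r$ and $r\ge0$, revenue is at least $R^\dagger$. Selecting no item shows that the instance is always feasible.

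*Step 5: Revenue at least $R^\dagger-h^5$ gives a subset with sum $B$.* In a feasible solution, each pair has $\hat F(z_a)-\hat F(z_{a+1})\le4h+2n\delta$. Raise $z_{a+1}$ by at most $4n\delta$ so that this difference is at most $4h$. Then replace $r$ by $\hat r$ and omit the categories outside the pairs.

Every $Q_j$ is at most $2^{n+1}n^3$. These changes therefore alter revenue and the price sum by at most $2^{-n}$ times a polynomial in $n$, which is $o(h^5)$. With $S=\sum_i(S_i-S_i^0)$ and $E=\sum_iE_i\ge0$, we obtain

$$S\le B+o(h^5),\qquad 2hS-E\ge2hB-h^5-o(h^5).$$

For large $n$, it follows that $E\le2h^5$ and $|S-B|\le h^4$. By (7), $|B-\sum_iw_ix_i|\le h^4+4h<1$. Hence $\sum_iw_ix_i=B$. Q.E.D.

The remaining proofs concern the demand model (3). They use four properties.

**(P1)** Both $D_j$ and $\alpha_j$ are nondecreasing in $p_i$ for $i\ne j$. Indeed, $G_\ell$ and $Z$ are nonincreasing in $p_i$, and $1-1/\gamma_\ell\le0$.

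**(P2)** Adding $t\ge0$ to all prices multiplies every $G_\ell$ and $D_j$ by $e^{-t}$. Hence $Z(\mathbf p+t\mathbf 1)\ge e^{-t}Z(\mathbf p)$ and $\boldsymbol\alpha(\mathbf p+t\mathbf 1)\le\boldsymbol\alpha(\mathbf p)$.

**(P3)** The function $\log Z$ is convex, being a composition of log-sum-exp functions. Its gradient is $-\boldsymbol\alpha$, and $\sum_j\alpha_j=1-1/Z$.

**(P4)** We have $G_\ell(\mathbf p\wedge\mathbf p')\le G_\ell(\mathbf p)+G_\ell(\mathbf p')$, because $G_\ell$ is a monotone norm of the vector $(v_{j\ell}e^{-p_j})_j$.

**Proof of Lemma 1.** Program (4) has a solution because $\log Z\ge0$ and $\boldsymbol\beta>0$. Its optimality conditions give $\alpha_j^0\le\beta_j$, with equality whenever $p_j^0>0$.

Let $\mathbf p\ge0$ satisfy (Cap), and put $\mathbf p'=\mathbf p\wedge\mathbf p^0$. If $p_j<p_j^0$, then (P1) gives $\alpha_j(\mathbf p')\le\alpha_j(\mathbf p)\le\beta_j=\alpha_j^0$. Otherwise, (P1) gives $\alpha_j(\mathbf p')\le\alpha_j^0$ directly. Summing over $j$ yields $Z(\mathbf p')\le Z^0$. Since $Z$ is strictly decreasing in each price, $\mathbf p'=\mathbf p^0$. Thus $\mathbf p\ge\mathbf p^0$.

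Write $\mathbf p=\mathbf p^0+\mathbf d$. Then $\mathbf p^0\cdot\boldsymbol\alpha(\mathbf p)\le\mathbf p^0\cdot\boldsymbol\beta=R^0$, and $\mathbf d\cdot\boldsymbol\alpha(\mathbf p)\le\Delta(\mathbf d)$ by (P3). Adding the two inequalities proves the revenue bound. Q.E.D.

**Proof of Lemma 2.** Put $\boldsymbol\alpha'=\boldsymbol\alpha(\mathbf p^0+\mathbf d')$. The gradient of $\Psi$ at $\mathbf d'$ is $\boldsymbol\alpha'-(1-\eta)\boldsymbol\alpha^0$.

If $d_j'<d_j$, optimality gives $\alpha_j'\le(1-\eta)\alpha_j^0\le\beta_j$. If $d_j'=d_j$, then (P1) gives $\alpha_j'\le\alpha_j(\mathbf p^0+\mathbf d)\le\beta_j$. The price restrictions hold because $\mathbf d'\le\mathbf d$. So $\mathbf d'$ is feasible.

If $d_j'>0$, optimality gives $\alpha_j'\ge(1-\eta)\alpha_j^0$. If $d_j'=0$, then (P1) gives $\alpha_j'\ge\alpha_j^0$. Therefore

$$R(\mathbf p^0+\mathbf d')\ge(1-\eta)(R^0+\boldsymbol\alpha^0\cdot\mathbf d').$$

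By (P3), $\Delta(\mathbf d')\le\boldsymbol\alpha^0\cdot\mathbf d'$, so $\Psi(\mathbf d')\le\eta\,\boldsymbol\alpha^0\cdot\mathbf d'$. This proves the first inequality.

For the second, let $t=\Delta(\mathbf d)+\log\eta$. We must show that $\Psi(\mathbf d')\ge\eta(t-1)$. If $t\le0$, this follows from $\Psi(0)=0$. Otherwise, take $\mathbf x=\mathbf d\wedge t\mathbf 1$. By (P2) and (P4),

$$e^{-\Delta(\mathbf x)}\le e^{-\Delta(\mathbf d)}+e^{-t}=(1+\eta)e^{-t}.$$

Hence $\Psi(\mathbf d')\ge\Psi(\mathbf x)\ge t-\eta-(1-\eta)t=\eta(t-1)$. Q.E.D.

**Proof of Proposition 2.** We use the following theorem of Dinur et al. (2005); see Theorem 4.1 and Lemmas 4.2–4.3 of the arXiv version. Fix $k\ge3$ and $\epsilon'>0$. Given a $k$-uniform hypergraph with positive vertex weights summing to one, it is NP-hard to distinguish between two cases:

- (Yes) Some vertex cover has weight at most $1/(k-1)+\epsilon'$.
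- (No) Every vertex cover has weight at least $1-\epsilon'$.

We take $k$ to be a large constant, and need only the bounds $2/k$ and $1/2$, respectively.

*Step 1: The instance.* Let the hypergraph have $n$ vertices with weights $h_u$, and $m\ge1$ edges. Put

$$K=1/\gamma,\qquad L=4nk,\qquad a=\frac1{mk(k+1)},\qquad \delta=\frac1{kL}.$$

Choose an integer $J\ge k$ such that

$$5(JmL)^\gamma\le J/k,\qquad 5^KJ^{\gamma-1}\le a\delta^K. \tag{8}$$

Because $\gamma<1$ is fixed, $J$ can be polynomial in $n$ and $m$.

Take $J$ disjoint copies of the hypergraph. In every copy, create one category, called a *section*, for each vertex, and $L$ categories, called *boxes*, for each edge. All nests have dissimilarity parameter $\gamma$. Their weights are $V=2/\min_uh_u$ times the following numbers:

- Each section $u$ has a nest of its own, with weight $h_u'\in[h_u,2h_u]$.
- Each edge $f$ of each copy has a nest, with weight $a$ for its sections and $a\delta$ for its boxes.
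- One common nest contains all boxes, with weights in $[4,5]$.

Choose the free weights so that all categories have different total weights, and set $\theta=1$. The qualities are then positive and distinct. A section has total weight at most $3V$ and a box at least $4V$, so the boxes have the higher qualities.

Give each section capacity one. Give all boxes the same rational capacity $\beta<1$, with

$$2a\delta^Kk/J\le\beta\le4a\delta^Kk/J.$$

The capacities are thus ordered as required. Finally, set $N\bar P=Jnk$.

For the rest of this proof, we divide every $G_\ell$, $D_j$ and $Z$ by $V$, which leaves demand unchanged. At nonnegative prices, the no-purchase option contributes $1/V\le J/k$ to $Z$. The edge nests contribute at most $Jma(k+L\delta)\le J/k$. The common nest contributes at most $J/k$, by (8). Therefore, summing over all sections,

$$0\le Z(\mathbf p)-\sum_uh_u'e^{-p_u}\le3J/k. \tag{9}$$

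*Step 2: The Yes case.* Use a cover of weight at most $2/k$ in every copy. Give price zero to its sections and to all boxes. Give the other sections the price $t=\log(k/\log k)$. Then (AveP) holds.

The own nests of the positively priced sections have total value

$$X\ge\frac{J\log k}{2k}\ge\frac Jk.$$

By (9), the rest of $Z$ is at most $7J/k$.

Every edge nest contains a section with price zero, so $G_f\ge a$. The common nest has value at least $J^\gamma$. By (3) and (8), each box $j$ satisfies

$$D_j\le(a\delta)^Ka^{1-K}+5^KJ^{\gamma-1}\le2a\delta^K.$$

Since $Z\ge J/k$, (Cap) holds. The same estimates show that $\mathbf p=0$ is feasible for every hypergraph. Counting only purchases through the sections' own nests gives

$$R^*\ge\frac{tX}{X+7J/k}\ge t\Big(1-\frac{14}{\log k}\Big)\ge\log k-\log\log k-14. \tag{10}$$

*Step 3: The No case.* Let $\mathbf p\ge0$ satisfy $\sum_jp_j\le2Jnk$, and $\alpha_j\le2\beta$ for every box $j$. Call an edge *expensive* if all its boxes have price above one. There are at most $2Jnk/L=J/2$ expensive edges, so at least $J/2$ copies contain none.

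Among the edges of these copies, choose $f$ to maximize $\min_{u\in f}p_u$, and call the maximum $\pi$. In each of these copies, the sections with price at most $\pi$ form a vertex cover, which has weight at least $1/2$. Hence $Z\ge Je^{-\pi}/4$.

Put $s=\max\{4Z/J,\ 1/k\}$. Then $e^{-\pi}\le s$ and $L\delta^K\le k^{-K}\le s^K$. Consequently,

$$G_f\le a\big(ke^{-K\pi}+L\delta^K\big)^\gamma\le a(2k)^\gamma s.$$

Some box $j$ of $f$ has price at most one. Keeping only the term of nest $f$ in (3), we find

$$a\delta^Ke^{-K}(2k)^{\gamma-1}s^{1-K}\le D_j\le2\beta Z\le2k\,a\delta^Ks.$$

Thus $s^K\ge e^{-K}(2k)^{\gamma-2}$, that is,

$$s\ge(2k)^{-\rho}/e\ge k^{-\rho}/6.$$

Take $k$ so large that $k^{1-\rho}>6$. Then $s>1/k$, so $s=4Z/J$ and $Z\ge Jk^{-\rho}/24$. By (9), $Z(0)\le3J$. Property (P3) now gives

$$R(\mathbf p)=\mathbf p\cdot\boldsymbol\alpha(\mathbf p)\le\log\frac{Z(0)}{Z(\mathbf p)}\le\rho\log k+\log72<\rho\log k+5. \tag{11}$$

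*Step 4: The gap.* Choose the constant $k$ so that also

$$(\rho+\epsilon)(\log k-\log\log k-14)-C>\rho\log k+6.$$

By (10) and (11), evaluating the revenue of the algorithm's prices to within $1/3$ distinguishes the two cases. Q.E.D.

**Proof of Lemma 3.** Put $\sigma_\ell=\gamma/\gamma_\ell\in(0,1]$ and $c_{j\ell}=(v_{j\ell}e^{-p_j^0})^{1/\gamma_\ell}$.

(1) Let $g_\ell=G_\ell(\mathbf p^0)/Z^0$, $\pi_{j\ell}=c_{j\ell}/\sum_ic_{i\ell}$ and $\bar y_\ell=\sum_j\pi_{j\ell}y_j$. Since $\alpha_j^0=\sum_\ell g_\ell\pi_{j\ell}$,

$$e^{-\Lambda(\mathbf b)}=\frac1{Z^0}+\sum_\ell g_\ell\bar y_\ell,\qquad e^{-\Delta(\mathbf b)}=\frac1{Z^0}+\sum_\ell g_\ell\Big(\sum_j\pi_{j\ell}y_j^{\sigma_\ell}\Big)^{\gamma_\ell}.$$

The bounds $0<y_j\le1$ and Jensen's inequality give

$$\bar y_\ell\le\Big(\sum_j\pi_{j\ell}y_j^{\sigma_\ell}\Big)^{\gamma_\ell}\le\bar y_\ell^{\,\gamma}.$$

The left inequality yields $\Delta\le\Lambda$. The weights $1/Z^0,g_1,\dots,g_M$ sum to one, so the right inequality and a second use of Jensen's inequality yield $e^{-\Delta}\le e^{-\gamma\Lambda}$.

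(2) If $\mathbf d$ is a feasible increase, then $(\mathbf d,\mathbf d,\Delta(\mathbf d))$ is feasible for [REL] by part (1). So the value is at least $\Delta^*$.

In the new variables we minimize $\omega$. The first four constraints become

$$\mathbf d\in\mathcal P,\qquad e^{-d_j/\gamma}\le y_j\le1,\qquad e^{-\Delta(\mathbf d)}\le\omega^\gamma,\qquad 1/Z^0+\boldsymbol\alpha^0\cdot\mathbf y\le\omega^\gamma.$$

All of these are convex. For the last constraint, note that

$$A_\ell(\mathbf y):=G_\ell(\mathbf p^0+\mathbf b)^{1/\gamma}=\Big(\sum_ic_{i\ell}y_i^{\sigma_\ell}\Big)^{1/\sigma_\ell}$$

is concave, because $\sigma_\ell\le1$. We have $D_j=\sum_\ell c_{j\ell}y_j^{\sigma_\ell}A_\ell^{\gamma-\sigma_\ell}$. After multiplication by $y_j\omega^{-\gamma}$, the constraint reads

$$\sum_\ell c_{j\ell}\,\frac{y_j^{1+\sigma_\ell}}{\big(A_\ell(\mathbf y)^{1-\gamma_\ell}\,\omega^{\gamma_\ell}\big)^{\sigma_\ell}}\le\beta_jZ^0y_j. \tag{12}$$

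The map $(y,x)\mapsto y^{1+\sigma}/x^\sigma$ is convex, being a perspective, and it decreases in $x$. The geometric mean $A_\ell^{1-\gamma_\ell}\omega^{\gamma_\ell}$ is concave. Hence the left side of (12) is convex, while the right side is linear.

(3) The constraint (Cap) is (12) with

$$\omega=\Big(\frac{1+\sum_\ell A_\ell(\mathbf y)^\gamma}{Z^0}\Big)^{1/\gamma}.$$

This is a concave function of $\mathbf y$, so the same composition argument applies. The price restrictions are convex because $b_j=-\gamma\log y_j$ is convex. The condition $\mathbf b\ge0$ is $\mathbf y\le\mathbf 1$. Q.E.D.

**Proof of Proposition 3.** By Lemma 3, $T\ge\Delta^*\ge0$. Put $c=\gamma(1-\gamma)T$ and $t=\rho T$. Then

$$c+\gamma T=t,\qquad c(1/\gamma-1)=T-t. \tag{13}$$

First, we show that $\hat{\mathbf d}$ is feasible. It lies in $\mathcal P$ because $0\le\hat{\mathbf d}\le\mathbf d$. If $\hat d_j=t$, then (P1) and (P2) give

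$$\alpha_j(\mathbf p^0+\hat{\mathbf d})\le\alpha_j(\mathbf p^0+t\mathbf 1)\le\alpha_j^0\le\beta_j.$$

If $\hat d_j<t$, then $\hat d_j\ge b_j$. Moreover, $\hat{\mathbf d}\le\mathbf b+c\mathbf 1$ implies $G_\ell(\mathbf p^0+\hat{\mathbf d})\ge e^{-c}G_\ell(\mathbf p^0+\mathbf b)$. Using (3), $\gamma_\ell\ge\gamma$ and (13), we obtain

$$D_j(\mathbf p^0+\hat{\mathbf d})\le e^{c(1/\gamma-1)}D_j(\mathbf p^0+\mathbf b)\le\beta_jZ^0e^{-t}\le\beta_jZ(\mathbf p^0+\hat{\mathbf d}).$$

The last step uses $\hat{\mathbf d}\le t\mathbf 1$ and (P2). So (Cap) holds.

Next, we bound the reduction in surplus. By Lemma 3, $\Delta(\mathbf b)\ge\gamma\Lambda(\mathbf b)\ge\gamma T$. Hence (P2), (P4) and (13) give

$$e^{-\Delta(\hat{\mathbf d})}\le e^{-\Delta(\mathbf d)}+e^{-c-\Delta(\mathbf b)}+e^{-t}\le3e^{-t}.$$

Thus $\Delta(\hat{\mathbf d})\ge\rho\Delta^*-\log3$. By Lemma 2, the returned prices are feasible and earn at least

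$$(1-\eta)\big(R^0+\rho\Delta^*-\log(3e/\eta)\big).$$

Lemma 1 and $R^0\ge0$ give $R^0+\rho\Delta^*\ge\rho R^*$. Since $3e<9$, the result follows. Q.E.D.

**Proof of Proposition 4.** Compute $\mathbf p^0$, and let $\mathbf d$ maximize $\Lambda$ over feasible increases. In the variables $y_j=e^{-d_j/\gamma}$, this minimizes a linear function over a convex set, by Lemma 3(3). By Lemma 3(1), $\Lambda(\mathbf d)\ge\Delta^*$. Applying Lemma 2 with $\eta=1/2$ gives feasible prices with revenue at least $R^0/2+\Psi(\mathbf d')$.

To bound $\Psi(\mathbf d')$, put $u=e^{-\Lambda(\mathbf d)}\in(0,1]$ and $\kappa=u/(1+u)$, and define

$$x_j=-\gamma\log\big(\kappa+(1-\kappa)y_j\big)\in[0,d_j].$$

Then $\Delta(\mathbf x)\ge\gamma\Lambda(\mathbf x)=\gamma\log\frac{1+u}{2u}$. Convexity of $-\log$ gives $x_j\le\gamma(1-y_j)\log(1/\kappa)$. Hence $\boldsymbol\alpha^0\cdot\mathbf x\le\gamma(1-u)\log\frac{1+u}u$, and

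$$\frac{\Psi(\mathbf d')}\gamma\ge\frac{1+u}2\log\frac{1+u}u-\log2.$$

The right side vanishes at $u=1$. Its derivative with respect to $-\log u$ is

$$\tfrac12\big(1-u\log(1+1/u)\big)\ge\tfrac12(1-\log2)>\tfrac17.$$

So $\Psi(\mathbf d')\ge\gamma\Lambda(\mathbf d)/7$. By Lemma 1, revenue is at least $R^0/2+\gamma\Delta^*/7\ge\gamma R^*/7$. Q.E.D.

**Proof of Proposition 5.** Try every integer $T$ with $0\le T\le\log Z^0$. There are polynomially many, because $Z^0\le1+\sum_{j,\ell}v_{j\ell}$.

For each nest $\ell$ and each $k\in\{1,\dots,2M\}$, let $C_\ell(k)$ be the minimum of $\sum_{j\in\ell}d_j$ over nonnegative increases in that nest, subject to

$$G_\ell(\mathbf p^0+\mathbf d)\le\frac kMZ^0e^{-T},\qquad D_j(\mathbf p^0+\mathbf d)\le\beta_jZ^0e^{-T}\quad(j\in\ell).$$

We also impose (CeilN) if the nest contains category $N$, and we set $C_\ell(k)=\infty$ if the constraints are infeasible.

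This is a convex program in $y_j=e^{-d_j/\gamma_\ell}$. Indeed, $G_\ell^{1/\gamma_\ell}=\sum_ic_{i\ell}y_i$ is linear, with $c_{i\ell}$ as in the proof of Lemma 3. The second constraint bounds $c_{j\ell}y_j$ by a positive multiple of the concave function $(\sum_ic_{i\ell}y_i)^{1-\gamma_\ell}$.

Minimize $\sum_\ell C_\ell(k_\ell)$ subject to $\sum_\ell k_\ell\le2M$ by dynamic programming. Keep the largest $T$ for which the resulting increase $\mathbf d$ satisfies (AveP).

The value $T=\lfloor\Delta^*\rfloor$ qualifies. To see this, take a feasible increase attaining $\Delta^*$. It has $Z\le Z^0e^{-T}$, so it satisfies all the constraints with $k_\ell=\lceil MG_\ell e^T/Z^0\rceil$, and these integers sum to at most $2M$. Hence the retained value satisfies $T\ge\Delta^*-1$. Moreover,

$$Z(\mathbf p^0+\mathbf d)\le1+2Z^0e^{-T}\le3Z^0e^{-T}.$$

Put $\hat{\mathbf d}=\mathbf d\wedge T\mathbf 1$. If $\hat d_j=T$, capacity $j$ is respected by (P1) and (P2). Otherwise, the same properties give

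$$D_j(\mathbf p^0+\hat{\mathbf d})\le D_j(\mathbf p^0+\mathbf d)\le\beta_jZ^0e^{-T}\le\beta_jZ(\mathbf p^0+\hat{\mathbf d}).$$

Thus $\hat{\mathbf d}$ is feasible. By (P4), $e^{-\Delta(\hat{\mathbf d})}\le4e^{-T}$, so $\Delta(\hat{\mathbf d})\ge\Delta^*-\log(4e)$. Lemmas 1 and 2 complete the proof, since $4e^2<30$. Q.E.D.
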